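\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\LAG}{\mathit{LAG}}

\begin{document}

\title{Supporting Arbitrary Suspension Patterns under Global EDF\\ via Utilization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time tasks that perform I/O suspend themselves, and suspensions reduce the load at which deadlines can be guaranteed. Tong and Liu bounded this loss for write-only tasks under global EDF, but their bound becomes vacuous when a task writes early in its execution. We consider implicit-deadline sporadic tasks on $m$ identical processors, with largest utilization $u$ and largest suspension-to-period ratio $v$. For arbitrary suspension patterns, we prove that global EDF meets all deadlines if the total utilization is at most
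\[
(1-v)\bigl(m-\max\{(m-1)u+mv,\ m\sqrt v\}\bigr).
\]
When $u+v\le1$ and the first term attains the maximum, this is optimal up to an additive $uv$. The first term attains the maximum for every $v$ once $(m-1)u\ge m/4$. For $m\ge3$ and $1/2\le u\le 1-v$, we determine the optimal bound exactly: it is $m(1-v)(1-u-v)+u$. We also show that $m\sqrt v$ cannot be replaced by $cm\sqrt v$ for any constant $c<1$. For write-only tasks and $m\ge2$, we give a further test that dominates the test of Tong and Liu.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A job that reads from or writes to a device gives up its processor until the operation completes. The suspension uses no processor time, but it affects hard real-time (HRT) guarantees in two ways. It shortens the time in which the job can compute, and it defers the job's computation into the windows of other jobs.

Both effects appear with two tasks under earliest-deadline-first (EDF) scheduling on one processor. Task $\tau_1$ has period $100$; its job reads for $20$ time units and then computes for $64$. Task $\tau_2$ has period $80$; its job computes for $1$, writes for $16$, and computes for $1$. Release $\tau_1$ at time $0$ and $\tau_2$ at time $20$, and let $\tau_1$ win the deadline tie. Then $\tau_2$ starts at $84$ and finishes at $102$, after its deadline. Each task suspends for only a fifth of its period, yet the total utilization is $0.665$, well below $0.8$.

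This paper asks how much utilization global EDF (GEDF) loses to suspensions on $m$ processors. Let $U_i$ and $V_i$ be the fractions of its period for which task $\tau_i$ may compute and suspend. Let $u$ and $v$ be their maxima, and let $U_{sum}=\sum_iU_i$. Without suspensions, the tight condition is the density test $U_{sum}\le m-(m-1)u$ of Goossens, Funk and Baruah~\cite{gfb}. Treating every suspension as computation costs at least a further $\sum_iV_i$, which grows with the number of tasks.

Tong and Liu~\cite{tongliu} avoided this growth for \emph{write-only} tasks, which compute, suspend once, and compute again. Let $\alpha_i$ be the fraction of the computation of $\tau_i$ that precedes its suspension. Their main test~\cite[Theorem~1]{tongliu} can be written as
\begin{equation}
\label{eq:tl}
U_{sum}\le m-L,\qquad L=\max_i\bigl((m-1)U_i+mV_i/\alpha_i\bigr).
\end{equation}
It rejects every system in which some task has $\alpha_i\le V_i$, and it does not apply to a task that begins with a read. We remove the dependence on $\alpha_i$ and, over a wide range of parameters, find the loss that remains.

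\paragraph{Overview.}
Chen et al.~\cite{review} survey the analysis of suspending tasks. For HRT tasks under GEDF, the work closest to ours is~\cite{tongliu}. Liu and Anderson~\cite{liuanderson13} gave a pseudo-polynomial test, and Dong and Liu~\cite{dongliu} gave a utilization-based test that converts selected suspensions into computation. More recent EDF analyses~\cite{gunzel20,aromolo,edflike,requirement} concern one processor. Utilization-based tests are also known for rate-monotonic scheduling~\cite{bursty,k2u}. We know of no earlier multiprocessor GEDF bound for suspending tasks that depends only on $m$, $u$ and $v$. The tests just cited use further task parameters, and we do not claim to dominate them on every instance.

\paragraph{Contributions.}
All results concern implicit-deadline sporadic tasks under unmodified GEDF. Put
\begin{equation}
\label{eq:defs}
\lambda=\max_i\bigl((m-1)U_i+mV_i\bigr),\qquad B=m(1-v)(1-u-v)+u.
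\end{equation}
\begin{itemize}
\item For arbitrary suspension patterns, $U_{sum}\le(1-v)(m-\max\{\lambda,m\sqrt v\})$ suffices (Theorem~\ref{thm:main}). If $(m-1)u+mv\ge m\sqrt v$, this bound is at least $B-uv$. If $m\ge3$ and $u\ge1/2$, then $U_{sum}\le B$ suffices (Theorem~\ref{thm:exact}).
\item For write-only tasks and $m\ge2$, we give a family of tests that contains~(\ref{eq:tl}) (Theorem~\ref{thm:wo}). When $\max_iV_i/\alpha_i$ is small enough compared with $\lambda$, it accepts all systems with $U_{sum}\le m-\lambda-2v$.
\item For $u,v>0$ with $u+v\le1$, no bound in terms of $m$, $u$ and $v$ can exceed $B$, even for write-only tasks (Theorem~\ref{thm:lower}). The coefficient of $m\sqrt v$ cannot be lowered to any smaller constant (Theorem~\ref{thm:side}).
\end{itemize}
We do not determine the optimal bound when $(m-1)u+mv<m\sqrt v$.

The proof in~\cite{tongliu} shows that GEDF never falls behind an ideal fluid schedule in total. This is false when jobs may suspend early. Our main tool is a family of invariants (Lemma~\ref{lem:invariant}) that bounds how far behind it can fall.

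\paragraph{Organization.}
Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:general} treats arbitrary suspension patterns and Sec.~\ref{sec:wo} treats write-only tasks. Sec.~\ref{sec:tight} constructs task systems that miss deadlines, Sec.~\ref{sec:num} compares the bounds numerically, and Sec.~\ref{sec:con} concludes.

\section{System Model}
\label{sec:model}

\paragraph{General task model.}
A task system $\tau=\{\tau_1,\dots,\tau_n\}$ consists of independent sporadic tasks. Task $\tau_i$ releases jobs at nonnegative times that are at least $T_i$ apart, and each job has its deadline $T_i$ after its release. A job is a finite sequence of computing and suspension phases of positive length. It computes for at most $C_i>0$ and is suspended for at most $S_i\ge0$ in total. The number, order and lengths of the phases may change from job to job.

We write $U_i=C_i/T_i$ and $V_i=S_i/T_i$, and assume $U_i+V_i\le1$. As above, $u=\max_iU_i$ and $v=\max_iV_i$. Let $\lambda_i=(m-1)U_i+mV_i$, so that $\lambda=\max_i\lambda_i$. We write $x^+$ for $\max\{x,0\}$.

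\paragraph{Write-only task model.}
Following~\cite{tongliu}, a job of a write-only task $(C_{i,1},W_i,C_{i,2},T_i)$ computes for exactly $C_{i,1}>0$, is suspended for at most $W_i\ge0$, and then computes for at most $C_{i,2}>0$. Thus $C_i=C_{i,1}+C_{i,2}$, $S_i=W_i$ and $\alpha_i=C_{i,1}/C_i$. Let
\[
w_i=V_i/\alpha_i=U_iW_i/C_{i,1},\qquad w=\max_iw_i,\qquad L_i=(m-1)U_i+mw_i,
\]
so that $L=\max_iL_i$.

\paragraph{Platform and scheduling algorithm.}
There are $m$ identical processors, and preemption and migration are free. Time is continuous, so discrete-time schedules are a special case.

\begin{definition}
A job is \emph{pending} from its release up to, but not including, the instant at which it finishes. A pending job that neither computes nor is suspended \emph{waits}. A job that is pending at its deadline \emph{misses} it.
\end{definition}

\begin{definition}
Among the pending jobs that are not suspended, GEDF runs the $m$ with the earliest deadlines, or all of them if there are fewer. Ties go to the lower task index. A task system is \emph{schedulable} if no job misses its deadline, whatever the releases and phases.
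\end{definition}

The tie-breaking rule is used only in Sec.~\ref{sec:tight}.

\section{Supporting Arbitrary Suspension Patterns}
\label{sec:general}

Like~\cite{tongliu}, we use lag-based analysis in the style of Devi~\cite{devi}. We first record what a deadline miss implies, then bound the total lag, and then derive the tests.

\subsection{Lag and Demand}
\label{subsec:lag}

In Secs.~\ref{sec:general} and~\ref{sec:wo} we fix a GEDF schedule with a deadline miss and seek a contradiction. Let $d$ be the earliest missed deadline. Let $J_*$ be a job that misses it, $\tau_*$ its task, and $r_*=d-T_*$ its release time. We ignore all jobs with deadlines after $d$ and consider only times in $[0,d]$.

Finitely many jobs remain. At any time $t$, each task has at most one pending job, and the deadline of that job lies in $[t,d]$. Since the ignored jobs have lower priority, the remaining ones satisfy:
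\begin{equation}
\label{eq:wc}
\text{whenever a job waits, at least $m$ other jobs compute.}
\end{equation}

Let $A_i(t_1,t_2)$ be the computation performed by $\tau_i$ in $[t_1,t_2)$.

\begin{definition}
If $\tau_i$ has a pending job at $t$, let $a_i(t)$ be the time since its release and $c_i(t)$ the computation it has performed, and put
\[
z_i(t)=a_i(t)-c_i(t)/U_i .
\]
Otherwise put $z_i(t)=t-t'$, where $t'$ is the next release time of $\tau_i$, or $d$ if there is none. The \emph{lag} of $\tau_i$ at $t$ is $U_iz_i(t)$. Its \emph{demand} at $t$ is $D_i(t)=A_i(t,d)+U_iz_i(d)$.
\end{definition}

For a pending job, $z_i(t)$ is the time by which it trails a fluid execution at rate $U_i$. Only a task with a pending job can have $z_i(t)>0$.

\begin{lemma}
\label{lem:basic}
For every task $\tau_i$:
\begin{enumerate}
\item[(a)] $U_iz_i(t_1)\ge U_iz_i(t_2)+A_i(t_1,t_2)-U_i(t_2-t_1)$ for $t_1\le t_2$;
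\item[(b)] if a job of $\tau_i$ with deadline $d'$ has finished by $t$, then $z_i(t)\le t-d'$;
\item[(c)] $A_i(t,d)\le D_i(t)\le U_i(d-t)+U_iz_i(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p(t)=t-z_i(t)$. While a job with release time $r$ and deadline $d'$ is pending, $p(t)=r+c_i(t)/U_i\in[r,d']$. When the job finishes, $p$ moves to the next release time, or to $d$, and either value is at least $d'$. It stays there until the next job computes. Hence $U_ip(t)-A_i(0,t)$ is nondecreasing, which is~(a). In particular $p$ is nondecreasing, which gives~(b). Finally, $p\le d$ gives $z_i(d)\ge0$, and together with~(a) this gives~(c).
\end{proof}

\begin{lemma}
\label{lem:miss}
Let $b$ be the time for which $J_*$ waits in $[r_*,d)$. Then $b>(1-U_*-V_*)T_*$ and $D_*(r_*)=C_*$. Moreover,
\[
\sum_iD_i(r_*)>(m-\lambda)T_* .
\]
\end{lemma}

\begin{proof}
Since $J_*$ is unfinished at $d$, it has spent less than $C_*+S_*$ computing or suspended. This bounds $b$. Next, $D_*(r_*)=c_*(d)+(U_*T_*-c_*(d))=C_*$. By~(\ref{eq:wc}) and Lemma~\ref{lem:basic}(c), the total demand at $r_*$ is at least $mb+C_*>(m-\lambda_*)T_*$.
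\end{proof}

\subsection{Bounding the Total Lag}
\label{subsec:invariant}

We will apply the bound both to the whole system and to the system without one task. So let $\sigma\subseteq\tau$ be a set of tasks with total utilization $U_\sigma$, let $\mu\ge1$ be an integer, let $q\in[\sqrt v,1)$, and put $\beta=1-q$. In this subsection, sums range over $\sigma$ and we assume:
\begin{enumerate}
\item[(H1)] whenever a job of $\sigma$ waits, at least $\mu$ jobs of $\sigma$ compute;
\item[(H2)] $(\mu-1)U_i\le\mu(q-V_i)$ for every $\tau_i\in\sigma$;
\item[(H3)] $U_\sigma\le\mu\beta(1-v)$.
\end{enumerate}
Write $\LAG(t)=\sum_iU_iz_i(t)$.

\begin{definition}
\label{def:busy}
An instant is \emph{busy} if some job of $\sigma$ waits. If $\tau_i$ has a pending job at $t$, let $s_i(t)$ be the time for which that job has been suspended at non-busy instants. Its \emph{excess suspension} is
\[
X_i(t)=s_i(t)-V_ia_i(t).
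\]
If $\tau_i$ has no pending job, then $X_i(t)=0$.
\end{definition}

If the pending job has deadline $d'$, then $s_i(t)\le V_iT_i$ gives
\begin{equation}
\label{eq:X}
X_i(t)\le v(d'-t).
\end{equation}

Define the weights
\[
\kappa_i=\frac{\mu}{\mu(q-V_i)+U_i}>0 .
\]
They satisfy
\begin{equation}
\label{eq:kappa}
U_i\kappa_i\le1\qquad\text{and}\qquad v\kappa_i\le q/\beta .
\end{equation}
The first inequality is (H2). For the second, $v\le q^2$ gives $\mu v\beta\le\mu q(q-v)\le q\bigl(\mu(q-V_i)+U_i\bigr)$.

For a threshold $h\ge0$, we discount the lag of each task whose excess suspension is above $h$:
\[
P_i(t,h)=U_i\kappa_i\bigl(X_i(t)-h\bigr)^+,\qquad
G(t,h)=\LAG(t)-\sum_iP_i(t,h).
\]
The tests need only one threshold. The proof needs all of them, because it turns a violation at one threshold into an earlier violation at another.

\begin{lemma}
\label{lem:invariant}
Under (H1)--(H3), $G(t,h)\le\mu\beta h$ for all $t\in[0,d]$ and $h\ge0$.
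\end{lemma}

\begin{proof}
Suppose that $G(t,h)>\mu\beta h$. We will find a release time $r<t$ and a threshold $h'\ge0$ with $G(r,h')>\mu\beta h'$. Repeating this step gives an infinite decreasing sequence of release times, which is impossible.

Let $g_i=z_i(t)-\kappa_i(X_i(t)-h)^+$, so that $G(t,h)=\sum_iU_ig_i$. Let $\tau_k$ maximize $g_i$, and put $g=g_k$. Then $g>0$, and by (H3),
\begin{equation}
\label{eq:spread}
\sum_iU_i(g-g_i)=U_\sigma g-G(t,h)\le\mu\beta\bigl((1-v)g-h\bigr).
\end{equation}
Since $z_k(t)\ge g>0$, task $\tau_k$ has a pending job at $t$. Abbreviate $a=a_k(t)$, $z=z_k(t)$ and $X=X_k(t)$, and note that $0<g\le z\le a$. Let $r=t-a$ be the release time of this job, and put
\[
h'=va-V_kg+(h-X)^+ .
\]
From $V_k\le v$ and $g\le a$ we obtain
\begin{equation}
\label{eq:hprime}
h'\ge v(a-g)\ge0\qquad\text{and}\qquad h'\ge(v-V_k)a+h-X .
\end{equation}

\medskip\noindent\textbf{Step 1: the change in total lag.}
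Let $N$ be the total length of the non-busy part of $[r,t)$, and let $e_i$ be the computation of $\tau_i$ in that part. The job of $\tau_k$ is pending throughout $[r,t)$ and never waits at a non-busy instant. Hence
\begin{equation}
\label{eq:N}
N=s_k(t)+e_k=V_ka+X+e_k .
\end{equation}
Also $e_k\le c_k(t)=U_k(a-z)$, so (H2) gives $(\mu-1)e_k\le\mu(q-V_k)(a-z)$. By (H1), the tasks of $\sigma$ compute at least $\mu(a-N)+\sum_ie_i$ in $[r,t)$. Lemma~\ref{lem:basic}(a) now yields
\begin{align}
\LAG(r)-\LAG(t)
&\ge\mu(a-V_ka-X)-(\mu-1)e_k-U_\sigma a+\sum_{i\ne k}e_i\nonumber\\
&\ge(\mu\beta-U_\sigma)a+\mu(q-V_k)z-\mu X+\sum_{i\ne k}e_i\nonumber\\
&\ge\mu\bigl(\beta va+(q-V_k)z-X\bigr)+\sum_{i\ne k}e_i ,
\label{eq:step1}
\end{align}
where the last line uses (H3).

\medskip\noindent\textbf{Step 2: the discounts of the other tasks.}
We claim that for every $i\ne k$,
\begin{equation}
\label{eq:step2}
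P_i(r,h')\le P_i(t,h)+e_i+\frac q\beta\,U_i(g-g_i).
\end{equation}
All three terms on the right are nonnegative.

\textbf{Case 1: $\tau_i$ has no pending job at $r$.} Then $P_i(r,h')=0$.

\textbf{Case 2: the job of $\tau_i$ pending at $r$ is still pending at $t$.} In the non-busy part of $[r,t)$ it is suspended for exactly $N-e_i$. By~(\ref{eq:N}),
\[
X_i(r)=X_i(t)-(N-e_i)+V_ia\le X_i(t)+e_i+(v-V_k)a-X .
\]
By~(\ref{eq:hprime}), $X_i(r)-h'\le X_i(t)-h+e_i$. Since $U_i\kappa_i\le1$, we get $P_i(r,h')\le P_i(t,h)+e_i$.

\textbf{Case 3: the job of $\tau_i$ pending at $r$ has finished by $t$.} Let $d'$ be its deadline. By Lemma~\ref{lem:basic}(b), $d'-r\le a-z_i(t)\le a-g_i$. By~(\ref{eq:X}) and~(\ref{eq:hprime}),
\[
X_i(r)-h'\le v(a-g_i)-v(a-g)=v(g-g_i).
\]
Since $v\kappa_i\le q/\beta$, we get $P_i(r,h')\le(q/\beta)U_i(g-g_i)$. This proves~(\ref{eq:step2}).

\medskip\noindent\textbf{Step 3: the discount of $\tau_k$.}
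Its job is released at $r$, so $P_k(r,h')=0$. Since $z=g+\kappa_k(X-h)^+$, the definition of $\kappa_k$ gives
\begin{align}
\mu(q-V_k)z-\mu X+P_k(t,h)
&=\mu\bigl((q-V_k)g+(X-h)^+-X\bigr)\nonumber\\
&=\mu\bigl((q-V_k)g+(h-X)^+-h\bigr).
\label{eq:step3}
\end{align}

\medskip\noindent\textbf{Step 4: the earlier violation.}
Sum~(\ref{eq:step2}) over $i\ne k$ and combine the result with (\ref{eq:spread}), (\ref{eq:step1}) and~(\ref{eq:step3}). The terms $e_i$ cancel, and we obtain
\begin{align*}
\frac{G(r,h')-G(t,h)}{\mu}
&\ge\beta va+(q-V_k)g+(h-X)^+-h-q\bigl((1-v)g-h\bigr)\\
&=\beta va+(qv-V_k)g+(h-X)^+-\beta h\\
&\ge\beta\bigl(va-V_kg+(h-X)^+-h\bigr)\\
&=\beta(h'-h).
\end{align*}
The last inequality uses $qv-V_k\ge-\beta V_k$ and $\beta\le1$. Hence $G(r,h')-\mu\beta h'\ge G(t,h)-\mu\beta h>0$, as required.
\end{proof}

\begin{lemma}
\label{lem:demand}
Under (H1)--(H3), $\sum_{\tau_i\in\sigma}D_i(t)\le\mu\beta(d-t)$ for all $t\in[0,d]$.
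\end{lemma}

\begin{proof}
Take $h=v(d-t)$. By~(\ref{eq:X}), every $P_i(t,h)$ is zero, so Lemma~\ref{lem:invariant} gives $\LAG(t)\le\mu\beta v(d-t)$. By Lemma~\ref{lem:basic}(c) and (H3), the total demand is at most $\mu\beta(1-v)(d-t)+\mu\beta v(d-t)$.
\end{proof}

\subsection{Schedulability Tests}
\label{subsec:tests}

Comparing Lemmas~\ref{lem:miss} and~\ref{lem:demand} gives the main test, which takes linear time.

\begin{theorem}
\label{thm:main}
A task system with arbitrary suspension patterns is schedulable under GEDF on $m\ge1$ processors if
\[
U_{sum}\le(1-v)\bigl(m-\max\{\lambda,\ m\sqrt v\}\bigr).
\]
\end{theorem}

\begin{proof}
Suppose a deadline is missed. Take $\sigma=\tau$, $\mu=m$ and $q=\max\{\lambda/m,\sqrt v\}$. Then $q<1$ because $U_{sum}>0$. Condition (H1) is~(\ref{eq:wc}), (H2) is $\lambda_i\le mq$, and (H3) is the hypothesis. Lemma~\ref{lem:demand} gives $\sum_iD_i(r_*)\le m(1-q)T_*\le(m-\lambda)T_*$, contradicting Lemma~\ref{lem:miss}.
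\end{proof}

Note that $\lambda\le(m-1)u+mv$ and that
\begin{equation}
\label{eq:gap}
(1-v)\bigl(m-(m-1)u-mv\bigr)=B-uv .
\end{equation}
When some task is heavy, we can recover the term $uv$ by leaving that task out of the lag bound.

\begin{theorem}
\label{thm:exact}
Let $m\ge2$, and suppose that
\begin{equation}
\label{eq:heavy}
2u+v\ge1\qquad\text{and}\qquad m(u+v)-1\ge(m-1)\sqrt v .
\end{equation}
Then a task system with arbitrary suspension patterns is schedulable under GEDF if
\[
U_{sum}\le m(1-v)(1-u-v)+u .
\]
Condition~(\ref{eq:heavy}) holds for every $v$ if $m\ge3$ and $u\ge1/2$.
\end{theorem}

\begin{proof}
If $u+v\ge1$, the hypothesis gives $U_{sum}\le u$. The system then has a single task, which meets its deadlines. So let $u+v<1$ and suppose a deadline is missed. Let $\tau_j$ have utilization $u$, and take
\[
\sigma=\tau\setminus\{\tau_j\},\qquad\mu=m-1,\qquad q=\frac{m(u+v)-1}{m-1}.
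\]
Then $\mu\beta=m(1-u-v)>0$, and $q\ge\sqrt v$ by~(\ref{eq:heavy}). Condition (H1) holds because $\tau_j$ occupies at most one processor. Condition (H2) holds because $\mu q-(\mu-1)u-\mu v=2u+v-1\ge0$. Condition (H3) is the hypothesis. By Lemma~\ref{lem:demand},
\begin{equation}
\label{eq:rest}
\sum_{\tau_i\in\sigma}D_i(r_*)\le m(1-u-v)T_* .
\end{equation}

\textbf{Case 1: $\tau_*=\tau_j$.} Whenever $J_*$ waits, $m$ jobs of $\sigma$ compute. By Lemma~\ref{lem:miss}, the left side of~(\ref{eq:rest}) is at least $mb>m(1-u-v)T_*$.

\textbf{Case 2: $\tau_*\in\sigma$.} Whenever $J_*$ waits, at least $m-1$ other jobs of $\sigma$ compute. By Lemma~\ref{lem:miss}, the left side of~(\ref{eq:rest}) is at least
\[
(m-1)b+C_*>\bigl((m-1)(1-v)-(m-2)u\bigr)T_*
=\bigl(m(1-u-v)+(2u+v-1)\bigr)T_* .
\]
Both cases contradict~(\ref{eq:rest}).

For the last statement, put $x=\sqrt v$. If $u\ge1/2$, the first condition in~(\ref{eq:heavy}) is clear, and
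\[
m(u+v)-1-(m-1)x\ge mx^2-(m-1)x+m/2-1 .
\]
This quadratic has discriminant $1+2m-m^2$, which is negative for $m\ge3$.
\end{proof}

\paragraph{Relation to the suspension-oblivious test.}
A single task with long suspensions makes $v$ large. As in~\cite{liuanderson09,dongliu}, one can count part of its suspension as computation.

\begin{corollary}
\label{cor:convert}
Let $\theta\in[0,v]$. A task system is schedulable under GEDF if the test of Theorem~\ref{thm:main} holds for the parameters $U_i'=U_i+(V_i-\theta)^+$ and $V_i'=\min\{V_i,\theta\}$.
\end{corollary}

\begin{proof}
Keep the schedule, and relabel as computation the first $(V_i-\theta)^+T_i$ units of suspension of each job of $\tau_i$, or all of its suspension if it has less. Each job now respects the budgets $U_i'T_i$ and $V_i'T_i$. Waiting is unchanged, so~(\ref{eq:wc}) still holds. More than $m$ jobs may now count as computing at once, but Lemmas~\ref{lem:basic}--\ref{lem:demand} never use an upper bound on that number. The proof of Theorem~\ref{thm:main} therefore applies.
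\end{proof}

For $\theta=0$ the condition reads $\sum_i(U_i+V_i)\le m-(m-1)\max_i(U_i+V_i)$. This is the suspension-oblivious density test, so Corollary~\ref{cor:convert} dominates that test. By contrast, (\ref{eq:tl}) is incomparable with it~\cite{tongliu}.

\paragraph{Read-write tasks.}
Theorems~\ref{thm:main} and~\ref{thm:exact} cover tasks that read, compute and then write. For such tasks, \cite{tongliu} recovers the full density bound by moving the I/O of each job into neighboring jobs and changing the scheduler. Our bounds are lower, but they need neither change.

\section{Supporting Write-only Applications}
\label{sec:wo}

Theorem~\ref{thm:main} ignores the order of the phases. If every job computes for a long time before it suspends, (\ref{eq:tl}) can therefore be the better test. This section strengthens~(\ref{eq:tl}) directly.

Let all tasks be write-only, let $m\ge2$, and choose a number $\ell$ with
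\begin{equation}
\label{eq:ell}
\max\{\lambda,\ mw\}\le\ell\le L .
\end{equation}
The choice $\ell=L$ is always allowed. Put
\[
\eta=\max\Bigl\{\frac1{m-1},\ \frac{L-\ell}{\ell}\Bigr\},\qquad
\rho=\max_i\frac{C_{i,1}}{C_{i,2}}\,(L_i-\ell)^+ .
\]
We use Definition~\ref{def:busy} and $\LAG$ with $\sigma=\tau$, without assuming (H2) or (H3). We also use the identity
\begin{equation}
\label{eq:Llambda}
L_i-\lambda_i=m(w_i-V_i)=mV_i\,C_{i,2}/C_{i,1}.
\end{equation}

\begin{lemma}
\label{lem:wo}
Suppose that $t\in[0,d]$ satisfies $\sum_iA_i(r,t)\le(m-\ell)(t-r)$ for all $r\in[0,t]$. Then $\LAG(t)\le\eta\rho\,(d-t)$.
\end{lemma}

\begin{proof}
We omit the argument $t$ and put $H=d-t$. If no task has $z_i>0$, there is nothing to prove. Consider a task with $z_i>0$, and put $y_i=c_i/U_i=a_i-z_i$. In the non-busy part of $[t-a_i,t)$, let $e_i$ be the computation of its pending job and $E_i$ that of all other jobs. This part has length $s_i+e_i$. By~(\ref{eq:wc}), the total computation in $[t-a_i,t)$ is at least $m(a_i-s_i-e_i)+e_i+E_i$. The hypothesis thus gives
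\begin{equation}
\label{eq:life}
\ell(y_i+z_i)+E_i\le ms_i+(m-1)e_i .
\end{equation}
We also have
\begin{equation}
\label{eq:three}
e_i\le U_iy_i,\qquad s_i\le w_iy_i,\qquad s_i\le V_i(y_i+z_i+H).
\end{equation}
The first inequality is $e_i\le c_i$. The second is the observation of~\cite[Lemma~2]{tongliu}: a job that has suspended has $c_i\ge C_{i,1}$, so $s_i\le W_ic_i/C_{i,1}$. The third holds because $T_i\le a_i+H$.

First we bound the lag of each such task. By~(\ref{eq:life}) and~(\ref{eq:three}), $\ell z_i\le(m-1)e_i-(\ell-mw_i)y_i$. Multiplying by $U_i$, and using $\ell\ge mw_i$ and $U_iy_i\ge e_i$, we get
\begin{equation}
\label{eq:each}
U_iz_i\le\frac{L_i-\ell}{\ell}\,e_i\le\eta e_i .
\end{equation}
In particular, $L_i>\ell$.

Among the tasks with $z_i>0$, let $\tau_k$ have the oldest pending job. Then $E_k$ is at least the sum of $e_i$ over the other such tasks. Put $\omega=(L_k-\ell)/(L_k-\lambda_k)\in(0,1]$, so that $\omega\lambda_k+(1-\omega)L_k=\ell$. Give weight $\omega$ to the third inequality of~(\ref{eq:three}) and weight $1-\omega$ to the second. Together with the first, this yields
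\[
ms_k+(m-1)e_k\le\ell y_k+\omega mV_k(z_k+H).
\]
Now $\ell-\omega mV_k\ge(m-1)U_k$, and $\omega mV_k\le\rho$ by~(\ref{eq:Llambda}). Substituting in~(\ref{eq:life}) gives $(m-1)U_kz_k+E_k\le\rho H$. By~(\ref{eq:each}) and $\eta\ge1/(m-1)$,
\[
\LAG(t)\le U_kz_k+\eta E_k\le\eta\bigl((m-1)U_kz_k+E_k\bigr)\le\eta\rho H.\qedhere
\]
\end{proof}

To find such a time $t$, we extend the window of $J_*$ backward, as in Baker's analysis of GEDF~\cite{baker}.

\begin{theorem}
\label{thm:wo}
A write-only task system is schedulable under GEDF on $m\ge2$ processors if, for some $\ell$ satisfying~(\ref{eq:ell}),
\[
U_{sum}\le m-\ell-\eta\rho .
\]
\end{theorem}

\begin{proof}
Suppose a deadline is missed. Let $t$ maximize the continuous function $F(t)=\sum_iD_i(t)-(m-\ell)(d-t)$ on $[0,d]$. By Lemma~\ref{lem:miss}, $F(t)\ge F(r_*)>0$. The inequalities $F(r)\le F(t)$ for $r\le t$ are the hypothesis of Lemma~\ref{lem:wo}. However, Lemma~\ref{lem:basic}(c) gives
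\[
\LAG(t)\ge F(t)+(m-\ell-U_{sum})(d-t)>\eta\rho\,(d-t),
\]
contradicting that lemma.
\end{proof}

\paragraph{Relation to the test of Tong and Liu.}
For $\ell=L$ we have $\rho=0$, and the condition is exactly~(\ref{eq:tl}). So Theorem~\ref{thm:wo} dominates that test for $m\ge2$, and Sec.~\ref{sec:num} shows that it can be strictly better.

For every allowed $\ell$, (\ref{eq:Llambda}) gives $\rho\le mv$ and $L-\ell\le mw\le\ell$. Hence $\eta\le1$, and
\[
U_{sum}\le m-\max\{\lambda,\ mw\}-mv
\]
is always sufficient. If $mw\le\lambda/(m-1)$, then the choice $\ell=\lambda$ gives $\eta=1/(m-1)$, and it suffices that
\begin{equation}
\label{eq:wosmall}
U_{sum}\le m-\lambda-\frac{m}{m-1}\,v .
\end{equation}

\section{Tightness}
\label{sec:tight}

Fix $m\ge1$ and $u,v>0$ with $u+v\le1$. Our task systems are built from two kinds of write-only components.

A \emph{victim} with period $T$ is the task $(uT/2,\,vT,\,uT/2,\,T)$, and it has the highest index in the system. Its job misses its deadline if it waits for more than $(1-u-v)T$.

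A \emph{$(T,x)$-group}, for $T,x>0$, consists of $mK$ copies of the task $(\xi,\,vT-\xi,\,x/K,\,T)$ with consecutive indices. We choose $K$ large and then $\xi>0$ small, with $K\xi<\min\{vT,x\}$. Each copy then has utilization at most $u$ and suspension ratio below $v$. The total utilization $m(x+K\xi)/T$ is as close to $mx/T$ as we wish.

All phases below take their full lengths. A system made of groups and one victim has largest utilization $u$, largest suspension ratio $v$, and $\lambda=(m-1)u+mv$.

\begin{lemma}
\label{lem:group}
Let the tasks of a $(T,x)$-group each release a job at the same time, no later than $t_0$. Suppose these jobs do not compute before $t_0$ and have priority over all other pending jobs from $t_0$ on. Then they occupy all $m$ processors throughout $[t_0+vT,\ t_0+vT+x)$ and have all finished at its end.
\end{lemma}

\begin{proof}
Split the jobs by index into $K$ rounds of $m$ jobs. Round $j$ runs its first phases in $[t_0+(j-1)\xi,\ t_0+j\xi)$ and resumes at $t_0+vT+(j-1)\xi$. No round resumes before all first phases are over, because $K\xi<vT$. Since $\xi<x/K$, each later round resumes before the preceding round finishes. The second phases therefore run back to back from $t_0+vT$.
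\end{proof}

The first construction follows the example of Sec.~\ref{sec:intro}. Counterexamples to uniprocessor EDF tests~\cite{gunzelchen,frichert} also delay a job that has yet to suspend, and the one in~\cite{frichert} does so with computation deferred by a suspension.

\begin{theorem}
\label{thm:lower}
Let $m\ge1$, $u,v>0$, $u+v\le1$ and $\varepsilon>0$. There is a write-only task system with largest utilization $u$, largest suspension ratio $v$ and $U_{sum}<B+\varepsilon$ that is not schedulable under GEDF.
\end{theorem}

\begin{proof}
Take $x$ slightly larger than $(1-u-v)(1-v)$. Release a $(1,x)$-group at time $0$ and a victim with period $1-v$ at time $v$. All deadlines equal $1$, so the group has priority. By Lemma~\ref{lem:group}, the victim waits throughout $[v,v+x)$ and misses its deadline. The total utilization can be made arbitrarily close to $mx+u$, and hence to $B$.
\end{proof}

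Let $U^*(m,u,v)$ be the infimum of $U_{sum}$ over unschedulable task systems with largest utilization $u$ and largest suspension ratio $v$. Theorems~\ref{thm:main}, \ref{thm:exact} and~\ref{thm:lower}, with~(\ref{eq:gap}), give the following.

\begin{corollary}
\label{cor:tight}
Let $u,v>0$ and $u+v\le1$. If $(m-1)u+mv\ge m\sqrt v$, then
\[
B-uv\le U^*(m,u,v)\le B .
\]
If $m\ge2$ and~(\ref{eq:heavy}) holds, then $U^*(m,u,v)=B$. Both statements remain true if only write-only task systems are considered.
\end{corollary}

Since $\sqrt v-v\le1/4$, the first condition holds for every $v$ when $(m-1)u\ge m/4$. Examples are $m\ge2$ with $u\ge1/2$, and $m\ge4$ with $u\ge1/3$.

The groups have very short first phases, so Theorem~\ref{thm:wo} may exceed $B$ when all $\alpha_i$ are bounded below. The limit $m-\lambda$ applies even then. To see this, release a victim of period $1$, with its computation split in any ratio, together with $mK$ non-suspending tasks of period $1$ and computation $x/K$. The victim misses its deadline once $x>1-u-v$, and $m(1-u-v)+u=m-\lambda$. Thus~(\ref{eq:wosmall}), where it applies, is within $2v$ of this limit.

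The second construction shows that the term $m\sqrt v$ cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:side}
Let $u>0$ and $0<v<1$ satisfy
\begin{equation}
\label{eq:light}
u+v<\min\Bigl\{\frac{v(2-v)}{1-v},\ \frac{1-v}{2-v}\Bigr\}.
\end{equation}
Then there is $\gamma>0$, depending only on $u$ and $v$, such that $U^*(m,u,v)\le B-\gamma m$ for all $m$. Consequently, Theorem~\ref{thm:main} becomes false if $m\sqrt v$ is replaced by $cm\sqrt v$ for any constant $c<1$.
\end{theorem}

\begin{proof}
Put $\beta_0=1-u-v$ and $x=1-3v+v^2$. The second bound in~(\ref{eq:light}) gives $\beta_0>1/(2-v)$ and $x>0$. The first gives $\beta_0>x/(1-v)$. Hence $y_0=1-v-x/\beta_0$ lies in $(0,1-v)$. Take $y$ slightly larger than $y_0$.

In order of increasing index, use a $(2-v,\,y)$-group released at time $v$, a $(1,x)$-group released at times $0$ and $1$, and a victim with period $1-v-y$ released at time $1+v+y$. The jobs released at $0$ have deadline $1$, and all others have deadline $2$. Three applications of Lemma~\ref{lem:group} give the schedule.
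\begin{enumerate}
\item The jobs released at $0$ occupy all processors in $[v,v+x)$.
\item The jobs released at $v$ start at $v+x$. Since $v+x+v(2-v)=1$, they occupy all processors in $[1,1+y)$.
\item The jobs released at $1$ start at $1+y$ and occupy all processors in $[1+v+y,\ 1+v+y+x)$.
\end{enumerate}
The victim waits for $x=\beta_0(1-v-y_0)>\beta_0(1-v-y)$ and misses its deadline. The total utilization can be made arbitrarily close to
\[
m\Bigl(x+\frac{y_0}{2-v}\Bigr)+u=B-\gamma m,\qquad
\gamma=y_0\Bigl(\beta_0-\frac1{2-v}\Bigr)>0 .
\]

The two bounds in~(\ref{eq:light}) have product $v$. They coincide at the root $v_0\approx0.198$ of $v(2-v)^2=(1-v)^2$, where both equal $\sqrt{v_0}$. Given $c<1$, take $v=v_0$ and choose $u>0$ with $c\sqrt v<u+v<\sqrt v$. For large $m$ we have $\lambda\ge cm\sqrt v$ and $\gamma m>uv$. By~(\ref{eq:gap}), the modified test then accepts total utilization up to $B-uv$, and so it accepts the system just constructed.
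\end{proof}

\section{Numerical Comparison}
\label{sec:num}

Table~\ref{tab:num} evaluates the bounds for $m=8$. All tasks are write-only with the same $\alpha_i=\alpha$, and one task attains both $u$ and $v$. The entries come directly from the formulas and are rounded down. For Theorem~\ref{thm:wo} we use the better of the two endpoints of~(\ref{eq:ell}).

\begin{table}[ht]
\centering
\begin{tabular}{ccc|cccc}
$u$&$v$&$\alpha$&Test (\ref{eq:tl})&Theorem~\ref{thm:main}&Theorem~\ref{thm:exact}&Theorem~\ref{thm:wo}\\\hline
0.30&0.1&0.2&1.90&4.59&--&3.72\\
0.30&0.1&0.5&4.30&4.59&--&4.87\\
0.30&0.3&0.2&--&2.45&--&--\\
0.50&0.2&0.2&--&2.32&2.42&--\\
0.05&0.1&0.2&3.65&4.92&--&3.98\\
0.05&0.1&0.9&6.76&4.92&--&6.76
\end{tabular}
\caption{Largest accepted $U_{sum}$ for $m=8$. A dash means that the test does not apply or accepts nothing.}
\label{tab:num}
\end{table}

The gain is largest when writes come early. In the first row the accepted utilization rises from $1.90$ to $4.59$, and no bound valid for all $\alpha$ can exceed $B=4.62$. In the last row, with light tasks that write late, our tests give no gain over~(\ref{eq:tl}).

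\section{Conclusion}
\label{sec:con}

We have shown that GEDF has a utilization bound for implicit-deadline suspending tasks that depends neither on the number of tasks nor on when and how often jobs suspend. For $u+v\le1$, the bound is within $uv$ of optimal when $(m-1)u+mv\ge m\sqrt v$. Under~(\ref{eq:heavy}) with $m\ge2$, the optimal bound is exactly $m(1-v)(1-u-v)+u$. The two factors reflect the two effects in Sec.~\ref{sec:intro}. A job can afford to wait for a fraction $1-u-v$ of its window, and deferred computation can inflate the competing demand by a factor $1/(1-v)$.

For lighter tasks Theorem~\ref{thm:main} remains valid, but we do not claim that it is tight. Theorem~\ref{thm:side} shows that the optimal bound follows a different formula in part of that range.

\end{document}
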